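# Individual Inference in Mixture of Regression: The Minimax Empirical Bayes Regret of Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture of regression models are fitted largely in order to estimate each subject's own coefficient vector, although each subject contributes only one response. We determine how well this can be done. For every bounded design with an intercept, we bound the minimax empirical Bayes regret from both sides by an explicit functional of the moments of the design. The bounds give the exact exponent of the regret. The rule based on the nonparametric maximum likelihood estimator (NPMLE) is optimal up to a logarithmic factor, for every design and at every mixing distribution supported on a given ball. The regret tends to zero if and only if no nonzero polynomial vanishes on the design. It is parametric up to logarithms if and only if the design satisfies a Markov inequality. For one uniform covariate, it is asymptotic to $\sigma^2(\log n/\log\log n)^4/(8n)$. For a covariate with $N$ levels, the smallest possible regret is $n^{-1+1/N+o(1)}$.

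**Keywords:** empirical Bayes, Markov inequality, minimax regret, nonparametric maximum likelihood, random coefficient regression.

## 1 Introduction

Let $x=(1,u)$ be a $p$-dimensional regressor made up of an intercept and $d=p-1\ge1$ covariates, scaled so that $u\in[-1,1]^d$. The mixture of linear regression model gives each subject its own coefficients:
$$y_i=x_i^\top\beta^i+\sigma z_i,\qquad u_i\sim\mu,\quad \beta^i\sim G^*,\quad z_i\sim N(0,1),\qquad i=1,\dots,n,$$
with all these variables independent. We call $\mu$ the design. The unknown $G^*$ lies in the class $\mathcal G$ of probability measures on the ball $\{\|\beta\|\le R\}$. We take $\sigma$ to be known and set $\sigma=1$. For general $\sigma$, replace $R$ by $R/\sigma$ and multiply all regrets by $\sigma^2$.

With $\phi$ the standard normal density, write
$$f^G(u,y)=\int\phi(y-x^\top\beta)\,dG(\beta),\qquad j^G(u,y)=\int\beta\,\phi(y-x^\top\beta)\,dG(\beta),\qquad m^G=\frac{j^G}{f^G}.$$
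An oracle who knows $G^*$ estimates $\beta^i$ by the posterior mean $m^{G^*}(u_i,y_i)$. Jiang and Guntuboyina (2021) imitate the oracle by
$$\hat\beta^i_{\rm EB}=m^{\hat G}(u_i,y_i),\qquad \hat G\in\operatorname*{argmax}_{G\in\mathcal G}\sum_{i=1}^n\log f^G(u_i,y_i),$$
and they single out such individual inference as the chief attraction of the model. Their rates, however, concern the fitted density. Their Theorem 4 gives, for $n\ge3$ and every $\mu$,
$$\mathbb E\,\mathfrak H^2(f^{\hat G},f^{G^*})\le C_{p,R}\frac{(\log n)^{p+1}}{n},\qquad\text{where }\ \mathfrak H^2(f,g)=\iint(\sqrt f-\sqrt g)^2\,dy\,d\mu. \tag{1}$$

This paper is about the individual estimates themselves. The mean squared error of an estimator exceeds that of the oracle by its *regret*. We define the regret and the minimax regret by
$$\operatorname{Reg}(\hat\beta,G)=\mathbb E_G\frac1n\sum_{i=1}^n\|\hat\beta^i-m^G(u_i,y_i)\|^2,\qquad \mathfrak R_n(\mu)=\inf_{\hat\beta}\sup_{G\in\mathcal G}\operatorname{Reg}(\hat\beta,G).$$
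The infimum is over all estimators, including those that know $\mu$.

For normal means, regret is well understood. Jiang and Zhang (2009) bounded it by the Hellinger error, and Saha and Guntuboyina (2020) and Soloff et al. (2025) treated vector means. For bounded univariate priors, the minimax order is $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu (2021); Chen and Wu (2026)). In these problems every coordinate of the parameter is observed with noise. The same is true of the panel regressions of Song et al. (2026), who prove regret consistency under a full column rank condition on a subject's design matrix.

Here $y_i$ measures $\beta^i$ in one direction only. Tweedie's formula gives the posterior mean of $x_i^\top\beta^i$, but the other $p-1$ directions must be learned by comparing subjects with different covariates. For continuous covariates, the posterior mean can be written through covariate derivatives of the conditional distribution (Hoderlein and Mammen (2007)). Gaillac (2024), the work closest to ours, builds estimators of this posterior mean, one of which is rate optimal in a nonparametric framework with continuous regressors. To our knowledge, no earlier result determines the regret as a function of the design or gives a rate for $\hat\beta_{\rm EB}$.

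We do both. The regret is governed by the quantity
$$\Phi_n(\mu)=\sum_{l\ge1}\frac1l\operatorname{tr}\big\{A_l\,(nB_l+l!\,I)^{-1}\big\}, \tag{2}$$
where $B_l$ is the Gram matrix under $\mu$ of the monomials of degree $l$ in $x$, and $A_l$ is the Gram matrix of their gradients. We show that $\mathfrak R_n=\Phi_n^{1+o(1)}$ as $\Phi_n\to0$, uniformly over designs, and that $\hat\beta_{\rm EB}$ comes within a factor $C(\log n)^{p+1}$ of $\mathfrak R_n$. Although (1) is the same for all designs, the regret varies widely:

| Design | Minimax regret |
|---|---|
| One uniform covariate | $(1+o(1))(\log n/\log\log n)^4/(8n)$ |
| $N\to\infty$ equally spaced levels | $\exp\{-(1+o(1))\min(\log n,N\log N)\}$ |
| Best design with a fixed number $N$ of levels | $n^{-1+1/N+o(1)}$ |
| A binary covariate, a quadratic term or an interaction | Bounded away from zero |

Section 2 introduces the functional (2). Section 3 states the general results, and Section 4 applies them to particular designs. Section 5 contains the proofs.

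## 2 The Design Functional

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $p$ and $R$. Integrals without a differential are against $dy\,d\mu(u)$. The norms of $L^2(\mu)$, $L^2(\phi)$ and $L^2(\mu\otimes\phi)$ are $\|\cdot\|_\mu$, $\|\cdot\|_\phi$ and $\|\cdot\|_*$.

### 2.1 Hermite Expansions

Let $h_l$ be the orthonormal Hermite polynomials in $L^2(\phi)$, and let $\mathsf a=y-\partial_y$. We use the standard facts
$$h_l'=\sqrt l\,h_{l-1},\qquad \mathsf a h_{l-1}=\sqrt l\,h_l,\qquad \frac{\phi(y-t)}{\phi(y)}=\sum_{l\ge0}\frac{t^lh_l(y)}{\sqrt{l!}},\qquad |h_l(y)|\le2e^{y^2/4}.$$
We also use hypercontractivity: $\|v\|_{L^q(\phi)}\le(q-1)^{k/2}\|v\|_\phi$ for $q\ge2$ and polynomials $v$ of degree at most $k$.

Let $\mathcal P_l$ be the space of polynomials in $u$ of degree at most $l$. We identify a polynomial $Q$ with its coefficient vector, whose Euclidean norm is $|Q|$. For any polynomial $Q$, put
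$$D_lQ=(lQ-u^\top\nabla Q,\ \nabla Q).$$
If $Q\in\mathcal P_l$, this is the gradient at $(1,u)$ of the homogeneous polynomial $Q^{\rm h}(x)$ of degree $l$ with $Q^{\rm h}(1,u)=Q(u)$.

Let $\nu$ be a signed measure on the ball with total mass zero. Define
$$q_l(u)=\frac1{\sqrt{l!}}\int(x^\top\beta)^l\,d\nu\in\mathcal P_l,\qquad Z^\nu=\sum_{l\ge1}\frac{q_l\,h_{l-1}}{\sqrt l},\qquad \mathcal D=(\partial_y\mathsf a-u^\top\nabla_u,\ \nabla_u).$$
Then $\phi Z^\nu=\int_y^\infty f^\nu(u,y')\,dy'$ and $\mathcal D(Qh_{l-1})=(D_lQ)h_{l-1}$. Expanding $\phi(y-x^\top\beta)$ gives
$$\frac{f^\nu}{\phi}=\sum_{l\ge1}q_lh_l=\mathsf aZ^\nu,\qquad \frac{j^\nu}{\phi}=\sum_{l\ge1}\frac{D_lq_l}{\sqrt l}\,h_{l-1}=\mathcal DZ^\nu. \tag{3}$$

### 2.2 The Functional and Its Properties

The matrices in (2) represent the quadratic forms $B_l[Q]=\|Q\|_\mu^2$ and $A_l[Q]=\|D_lQ\|_\mu^2$ on $\mathcal P_l$. For $\lambda>0$, let
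$$\tau_l(\lambda)=\operatorname{tr}\{A_l(nB_l+\lambda\,l!\,I)^{-1}\},\qquad \Phi_n(k,\lambda)=\sum_{1\le l\le k}\frac{\tau_l(\lambda)}{l},$$
so that $\Phi_n=\Phi_n(\infty,1)$. The motivation comes from (3). The data inform us about $q_l$ through $B_l$, the loss involves $q_l$ through $A_l/l$, and bounded support forces $|q_l|^2\le C^l/l!$.

The trace $\tau_l(\lambda)$ equals $\sum_aA_l[e_a]$ for any basis $\{e_a\}$ that is orthonormal for $nB_l+\lambda l!I$. Also $x^\top D_lQ=lQ$ and $\|x\|^2\le p$. Hence, for nonzero $Q\in\mathcal P_l$,
$$\frac{A_l[Q]}{nB_l[Q]+\lambda l!\,|Q|^2}\le\tau_l(\lambda)\le\frac{\operatorname{tr}A_l}{\lambda l!}\le\frac{C^l}{\lambda l!},\qquad l\|Q\|_\mu\le\sqrt p\,\|D_lQ\|_\mu. \tag{4}$$
Taking $l=1$ and $Q=1$ shows that $\Phi_n\ge1/(n+1)$.

## 3 Theoretical Accuracy Results

Our main result is a finite-sample bound whose constants do not depend on the design. The design may therefore be discrete, singular, or dependent on $n$.

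**Theorem 1 (Minimax regret).** For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,p,R)>1$ such that, for every $\mu$, $n\ge3$ and integer $k\ge1$,
$$\mathfrak R_n(\mu)\ge(1-\epsilon)\,\Phi_n(k,C^k), \tag{5}$$
$$\mathfrak R_n(\mu)\le(1+\epsilon)\,\Phi_n(k,C^{-k})+C\,\Phi_n(k^{0.9},C^{-k})+\frac{C^k}{k!}+C\,\frac{(\log n)^{p+1}}{n}. \tag{6}$$

In particular, $\mathfrak R_n\ge c/n$. The difficulty in (6) is that regret carries the weight $1/f^{G^*}$, which is unknown, depends on $u$, and destroys the orthogonality in (3). We absorb this weight into a polynomial of degree $o(k)$ (Theorem 7 in Section 5.7). This restores orthogonality and shifts degrees only slightly. The use of polynomial inequalities to bound regret is due to Chen and Wu (2026), who apply them in the response variable.

A suitable choice of $k$ yields the exponent of the regret.

**Theorem 2 (Rate for every design).** Let $\Lambda=\max\{e,\log(1/\Phi_n)\}$. For every $\mu$ and $n\ge3$,
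$$|\log\mathfrak R_n(\mu)-\log\Phi_n(\mu)|\le C\,\Lambda/\log\Lambda .$$

We next compare the NPMLE with a competitor who knows $\mu$ and is told that the truth is one of two given distributions. The competitor's regret at $G^*$ is measured by
$$\mathfrak L_n(G^*)=\sup_{G\in\mathcal G}\inf_{\hat\beta}\max\{\operatorname{Reg}(\hat\beta,G^*),\operatorname{Reg}(\hat\beta,G)\}\le\mathfrak R_n(\mu).$$

**Theorem 3 (Optimality of the NPMLE).** For every $\mu$, $n\ge3$, $G^*\in\mathcal G$ and measurable choice of $\hat G$,
$$\operatorname{Reg}(\hat\beta_{\rm EB},G^*)\le C(\log n)^{p+1}\{\mathfrak L_n(G^*)+n^{-1}\}\le C'(\log n)^{p+1}\,\mathfrak R_n(\mu).$$

The rule needs no sample splitting, regularization or knowledge of the design. We do not know the smallest logarithmic factor for which Theorem 3 holds.

## 4 Results for Particular Designs

### 4.1 Consistency and Nearly Parametric Regret

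**Theorem 4.** Fix a design $\mu$.

1. If no nonzero polynomial vanishes on the support of $\mu$, then $\mathfrak R_n(\mu)\to0$. Otherwise $\inf_{n\ge3}\mathfrak R_n(\mu)>0$.
2. We have $\mathfrak R_n(\mu)=O((\log n)^b/n)$ for some $b$ if and only if $\mu$ satisfies a Markov inequality, meaning that for some $a,C_0<\infty$,
$$\|\nabla Q\|_\mu\le C_0\,l^a\|Q\|_\mu\qquad\text{for all }l\ge1\text{ and }Q\in\mathcal P_l.$$

The condition in part 1 is that of the sharp Cramér–Wold theorem (Cuesta-Albertos et al. (2007)). It fails for $x=(1,t,t^2)$, for $x=(1,s,t,st)$, and whenever a covariate is binary. In these cases the density is still fitted at the rate (1), yet no method imitates the oracle uniformly over $\mathcal G$. Part 2 and Theorem 3 show that the NPMLE has nearly parametric worst-case regret whenever any method does.

### 4.2 Continuous Covariates

**Theorem 5.** If $\mu$ is uniform on $[-1,1]^d$, then for every $R>0$,
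$$\mathfrak R_n(\mu)=(1+o(1))\,\frac{12\,d}{(d+3)\,(d+3)!}\cdot\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{d+3}.$$

### 4.3 Discrete Covariates

Let $d=1$, and think of $u$ as a randomized dose, so that the slope is a subject's own treatment effect.

**Theorem 6.**

1. If $\mu$ is uniform on $N=N_n\to\infty$ equally spaced points from $-1$ to $1$, then $\log(1/\mathfrak R_n)\sim\min(\log n,N\log N)$.
2. Fix $N\ge2$. Every design with at most $N$ support points has $\mathfrak R_n\ge c_{N,R}\,n^{-1+1/N}$. The uniform design on $N$ equally spaced points from $-n^{-1/(2N)}$ to $n^{-1/(2N)}$ has $\mathfrak R_n=n^{-1+1/N+o(1)}$.

Thus about $\log n/\log\log n$ equally spaced doses are necessary and sufficient for regret $n^{-1+o(1)}$. In part 2, as elsewhere, regret is measured against the oracle for the same design.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Proof of (5).** We use the van Trees method (Gill and Levit (1995)). The perturbations are derivatives of a bump, as in the Cramér–Wold counterexamples of Bélisle et al. (1997). Fix a small $\rho\le\min(R,1)/p$. In this proof $C$ depends only on $p$.

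*Step 1: perturbations.* Let $\psi$ be the $k$-fold convolution of the uniform law on $[-\rho/k,\rho/k]^p$. For $1\le l\le k$ and $Q\in\mathcal P_l$, let
$$\nu_{l,Q}=Q^{\rm h}(-\partial)\psi/\sqrt{l!}.$$
Placing each derivative on a different convolution factor shows that this is a signed measure on $[-\rho,\rho]^p$ of mass zero. For a monomial $Q$, its total variation is at most $(k/\rho)^l/\sqrt{l!}\le e^{k/\rho}\sqrt{l!}$. With $\beta\sim\psi$ and $t=x^\top\beta$, integration by parts gives
$$f^{\nu_{l,Q}}=Q\,\mathbb E(\phi h_l)(y-t),\qquad j^{\nu_{l,Q}}=\frac{D_lQ}{\sqrt l}\,\mathbb E(\phi h_{l-1})(y-t)+Q\,\mathbb E\,\beta\,(\phi h_l)(y-t).$$

The shift by $t$ has little effect. Indeed,
$$\frac{(\phi h_l)(y-t)}{\phi(y)}=\sum_{r\ge0}\frac{t^r}{r!}\sqrt{\frac{(l+r)!}{l!}}\,h_{l+r}(y),\qquad \frac{(l+r)!}{l!}\le(2k)^r\,r!,$$
and Hoeffding's inequality gives $\mathbb E|t|^r\le(C\rho)^r(r/k)^{r/2}$. So every polynomial $v$ of degree at most $k$ satisfies
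$$\mathbb E\,\big\|(\phi v)(\cdot-t)/\phi-v\big\|_\phi\le\|v\|_\phi\sum_{r\ge1}\frac{(2k)^{r/2}\,\mathbb E|t|^r}{\sqrt{r!}}\le C\rho\|v\|_\phi.$$

For $\theta=(Q_1,\dots,Q_k)$ with $Q_l\in\mathcal P_l$, put $\nu_\theta=\sum_l\nu_{l,Q_l}$ and $J_\theta=\sum_l(D_lQ_l)h_{l-1}/\sqrt l$. By (4), $\|J_\theta\|_*^2=\sum_lA_l[Q_l]/l\ge\sum_lB_l[Q_l]/p$. It follows that
$$\|f^{\nu_\theta}/\phi\|_*^2\le(1+C\rho)\sum_lB_l[Q_l],\qquad \|j^{\nu_\theta}/\phi-J_\theta\|_*\le C\rho\|J_\theta\|_*. \tag{7}$$

*Step 2: the prior.* Let all coefficients of $\theta$ be independent. Give those of $Q_l$ the density $w_l^{-1}\cos^2(\pi z/(2w_l))$ on $[-w_l,w_l]$, where $w_l=\pi(\lambda l!)^{-1/2}$. This density has Fisher information $\lambda l!$.

Let $\bar\nu=\sum_l\sum_{|\alpha|\le l}w_l|\nu_{l,u^\alpha}|$. Its mass $\delta$ is at most $\pi k(k+1)^de^{k/\rho}\lambda^{-1/2}$. Choose $\lambda=C_\rho^k$ so that $\delta\le\rho3^{-k}$. Since $\bar\nu+\nu_\theta\ge0$, the measure
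$$G_\theta=(1-\delta)\delta_{\{0\}}+\bar\nu+\nu_\theta$$
belongs to $\mathcal G$. It satisfies
$$1-\delta\le f^{G_\theta}/\phi\le1+\delta e^{|y|},\qquad \|m^{G_\theta}\|\le\rho\sqrt p. \tag{8}$$

*Step 3: the information inequality.* Fix $i$ and write $\hat\beta^i=\hat m(u_i,y_i)$, where the function $\hat m$ depends on the other observations. We may assume $\|\hat m\|\le R$. Let $S$ be the gradient in $\theta$ of the log joint density of $\theta$ and those observations. Let $F$ be the block diagonal matrix with blocks $nB_l+\lambda l!I$. By (7) and (8), $\mathbb ESS^\top\preceq(1+C\rho)F$.

Take an $F$-orthonormal basis $\{e_a\}$ and put $\Xi=\sum_a(e_a^\top S)J_{e_a}$. Then
$$\sum_a\|J_{e_a}\|_*^2=\Phi_n(k,\lambda),\qquad \mathbb E\|\Xi\|_*^2\le(1+C\rho)\Phi_n(k,\lambda).$$
Integration by parts in $\theta$ gives
$$\mathbb E\langle\hat m-m^{G_\theta},\Xi\rangle_*=\sum_a\mathbb E\langle\partial_{e_a}m^{G_\theta},J_{e_a}\rangle_*.$$
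By (7) and (8), for any direction $e$,
$$\partial_em^{G_\theta}=\frac{j^{\nu_e}-m^{G_\theta}f^{\nu_e}}{f^{G_\theta}}=\frac{\phi}{f^{G_\theta}}(J_e+r_e),\qquad \|r_e\|_*\le C\rho\|J_e\|_*.$$
We have $1-\delta e^{|y|}\le\phi/f^{G_\theta}\le2$, and hypercontractivity gives $\int\|J_e\|^2e^{|y|}\phi\le C3^k\|J_e\|_*^2$. Therefore $\langle\partial_em^{G_\theta},J_e\rangle_*\ge(1-C\rho)\|J_e\|_*^2$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\|\hat m-m^{G_\theta}\|_*^2\ge(1-C\rho)\Phi_n(k,\lambda).$$
Since $f^{G_\theta}\ge(1-\delta)\phi$, averaging over $i$ and taking $\rho$ small proves (5). ∎

**Proof of (6).** Fix a small $\eta>0$, on which constants may depend. Because $\mathfrak R_n\le R^2$, we may assume that $k$ and $n$ exceed any given constant. Let
$$L=\lceil k^{0.52}\rceil,\qquad s=\lceil k^{0.8}\rceil.$$
Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in $n$, $\mu$ and the data.

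*Step 1: linearization.* It suffices to construct a function $\hat m$ from $n-1$ observations and bound $\sup_G\mathbb E_G\int\|\hat m-m^G\|^2f^G$. We then apply it to each subject in turn.

Rules with values in the ball form a convex, weakly compact subset of $L^2$ of a dominating probability measure. Each risk is convex and weakly lower semicontinuous on this set. By the minimax theorem (Fan (1953)), it is enough to bound the Bayes risk under an arbitrary finitely supported prior on $G$. From now on $\mathbb E$ includes this prior.

Set aside $\lceil\eta n\rceil$ pilot observations. The number $n_1$ that remain satisfies $n/n_1\le1+2\eta$. Let $\tilde G\in\mathcal G$ be the posterior mean of $G$ given the pilot sample, and put $g=f^{\tilde G}$. Then
$$\mathbb E[f^G\mid\text{pilot}]=g,\qquad \mathbb E\,\mathfrak H^2(f^G,g)\le C(\log n)^{p+1}/n. \tag{9}$$
To see the second claim, let $\hat G_0$ be the pilot NPMLE. Convexity gives $\mathbb E\,\mathfrak H^2(g,f^{\hat G_0})\le\mathbb E\,\mathfrak H^2(f^G,f^{\hat G_0})$, so (1) and the triangle inequality apply.

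Put $\nu=G-\tilde G$ and
$$\Delta=j^\nu-m^{\tilde G}f^\nu=(m^G-m^{\tilde G})f^G.$$
Given an estimate $\hat\Delta$, let $\hat m$ be the projection of $m^{\tilde G}+\hat\Delta/g$ onto the ball. Then
$$\|\hat m-m^G\|\le\min\big\{2R,\ \|\hat\Delta-\Delta\|/g+2R\,|f^G/g-1|\big\}.$$
Use the second bound where $|y|\le L$ and $|f^G/g-1|\le\eta$, and the first elsewhere. Where $|f^G/g-1|>\eta$ we have $f^G\le C(\sqrt{f^G}-\sqrt g)^2$. Since $L^2\ge k^{1.04}$, we obtain
$$\int\|\hat m-m^G\|^2f^G\le(1+\eta)^2\int_{|y|\le L}\frac{\|\hat\Delta-\Delta\|^2}{g}+C\,\mathfrak H^2(f^G,g)+\frac1{k!}. \tag{10}$$

*Step 2: absorbing the weight.* Let $W$ be the polynomial that Theorem 7 provides for $\tilde G$, and expand
$$U=WZ^\nu=\sum_{l\ge1}V_l(u)\,h_{l-1}(y)/\sqrt l .$$
We claim that
$$V_l\in\mathcal P_{l+s},\qquad |V_l|^2\le C^{\max(k,l)}/(l+s)!. \tag{11}$$
Consider a monomial $u^\alpha y^r$ of $W$, so that $|\alpha|+r\le s$. By the recurrence $yh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$, the product $\langle y^rh_{l'-1},h_{l-1}\rangle_\phi$ vanishes unless $|l-l'|\le r$. This proves the degree bound.

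The same product is at most $(4(l+s))^{s/2}$ in absolute value. The absolute coefficient sums of $W$ and $q_{l'}$ are at most $C^s$ and $C^{l'}/\sqrt{l'!}$. For $|l-l'|\le s$ we have $1/l'!\le(l+s)^{2s}/(l+s)!$. Thus $|V_l|^2\le C^{l+s}(l+s)^{3s}/(l+s)!$. Now (11) follows because $s\log(l+s)=o(\max(k,l))$.

*Step 3: a regression for $V_l$.* For $l\le k-s$, define $\Psi_l(u,y)$ by $\partial_y\Psi_l=Wh_l'$ and $\int\Psi_l\,g\,dy=0$. Integration by parts gives
$$V_l(u)=\int\phi Z^\nu\,Wh_l'\,dy=\int\Psi_lf^\nu\,dy=\int\Psi_lf^G\,dy. \tag{12}$$
To bound the variance of $\Psi_l$, fix $u$ and write
$$\Psi_l=Wh_l-\frac{W_yh_{l+1}}{\sqrt{l+1}}+\Gamma,\qquad \partial_y\Gamma=\frac{W_{yy}h_{l+1}}{\sqrt{l+1}}.$$
The convolution of $N(0,1)$ with a law on $[-M,M]$ satisfies the Poincaré inequality $\operatorname{Var}\Gamma\le e^{4M^2}\mathbb E(\partial_y\Gamma)^2$ (Bardet et al. (2018)). Hence, in the norm of $L^2(g(u,\cdot))$,
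$$\|\Psi_l\|_g\le\|Wh_l\|_g+Cl^{-1/2}\big(\|W_yh_{l+1}\|_g+\|W_{yy}h_{l+1}\|_g\big).$$

On $|y|\le L$, Theorem 7 gives $W^2g=(1+o(1))\phi$ and $|W_y|+|W_{yy}|\le CW$. For the tails, each of the three polynomials on the right has $L^4(\phi)$ norm at most $C^k$, by hypercontractivity and the coefficient bound on $W$. As $g\le e^{C|y|}\phi$, the region $|y|>L$ adds at most $C^ke^{-L^2/5}=o(1)$ to each squared norm. Therefore
$$\sup_u\int\Psi_l^2\,g\,dy\le v_l:=1+\eta+C/\sqrt l. \tag{13}$$

*Step 4: ridge estimation.* By (11), we can choose $\lambda=C^{-k}$ so that $\lambda(l+s)!\,|V_l|^2\le1$ for all $l\le k-s$. For such $l$, let $\xi(u)$ be the vector of monomials in $\mathcal P_{l+s}$. Write $B=B_{l+s}$ and $\gamma=\lambda(l+s)!/n$. Using the remaining $n_1$ observations, set
$$\hat V_l=(B+\gamma I)^{-1}\frac1{n_1}\sum_i\xi(u_i)\Psi_l(u_i,y_i).$$

Given $G$ and the pilot sample, the average has mean $BV_l$ by (12), and covariance at most $n_1^{-1}\int\xi\xi^\top\Psi_l^2f^G$. Averaging over the posterior of $G$ replaces $f^G$ by $g$, by (9). So the expected covariance is at most $v_lB/n_1$, by (13). Also $\gamma^2V_lV_l^\top\preceq(\gamma/n)I$. The error $e_l=\hat V_l-V_l$ thus satisfies $\mathbb Ee_le_l^\top\preceq(v_l/n_1)(B+\gamma I)^{-1}$, and
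$$a_l:=\mathbb E\,A_{l+s}[e_l]\le(1+2\eta)\,v_l\,\tau_{l+s}(\lambda). \tag{14}$$
For $l>k-s$, set $\hat V_l=0$ and define $e_l$ and $a_l$ in the same way. By (11), $\sum_{l>k-s}a_l\le C^k/k!$.

*Step 5: the loss.* By (3), $\Delta=\phi\,(\mathcal D-m^{\tilde G}\mathsf a)(U/W)$ on $|y|\le L$. Define $\hat\Delta$ there by replacing each $V_l$ with $\hat V_l$, and let $\hat\Delta=0$ elsewhere. With $\mathcal E=\sum_le_lh_{l-1}/\sqrt l$, the product rule and Theorem 7 give
$$\|\hat\Delta-\Delta\|\le\frac\phi W\Big\{\|\mathcal D\mathcal E\|+C\big(|\mathsf a\mathcal E|+|\partial_y\mathcal E|+L|\mathcal E|\big)\Big\}\qquad\text{on }|y|\le L.$$
In this region $\phi^2/(W^2g)=(1+o(1))\phi$. We may therefore extend the integral to all $y$ and use Hermite orthogonality:
$$\mathbb E\int_{|y|\le L}\frac{\|\hat\Delta-\Delta\|^2}{g}\le\sum_l\frac1l\,\mathbb E\big\{(1+\eta)\|D_le_l\|_\mu^2+C(l+L^2)\|e_l\|_\mu^2\big\}\le\sum_l\frac{a_l}{l}\Big\{(1+\eta)^2+C\frac{l+s^2}{(l+s)^2}\Big\}.$$
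The last step uses $\|D_le_l\|_\mu\le\|D_{l+s}e_l\|_\mu+s\|e_l\|_\mu$, together with (4) and $L\le s$.

We split the sum into three ranges and apply (14).

- The terms with $l>k-s$ total at most $C^k/k!$.
- The terms with $k^{0.85}\le l\le k-s$ total at most $(1+3\eta)^4\Phi_n(k,\lambda)$, since $s/l=o(1)$ there.
- The terms with $l<k^{0.85}$ total at most $C(\log k)\max_{t\le2k^{0.85}}\tau_t(\lambda)$.

For the last range, let $t\le t'\le k^{0.9}$. By (4), $A_t\preceq(1+\sqrt p)^2A_{t'}$ on $\mathcal P_t$. Also $t'!\le e^k$. Extending an orthonormal basis of $\mathcal P_t$ to one of $\mathcal P_{t'}$ gives $\tau_t(\lambda)\le C\tau_{t'}(\lambda e^{-k})$. Divide by $t'$ and sum over $2k^{0.85}\le t'\le k^{0.9}$. This bounds the last range by $C\Phi_n(k^{0.9},\lambda e^{-k})$.

Combining these bounds with (9) and (10), and taking $\eta$ small, proves (6). ∎

### 5.2 Proof of Theorem 2

Apply Theorem 1 with $\epsilon=1/2$ and $k=\lceil C_1\Lambda/\log\Lambda\rceil$. For large $C_1$, both $C^k/k!$ and $\sum_{l>k}\tau_l(1)$ are at most $e^{-\Lambda}/2\le\Phi_n/2$, by (4). Hence
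$$\Phi_n(k,C^k)\ge C^{-k}\Phi_n/2,\qquad \Phi_n(k,C^{-k})\le C^k\Phi_n.$$
Next, $(\log n)^{p+1}/n\le C\Lambda^{p+1}\Phi_n$. This is clear if $\Phi_n\ge n^{-1/2}$. Otherwise it follows from $\log n\le2\Lambda$ and $\Phi_n\ge1/(n+1)$. After enlarging $C$, we get $C^{-k}\le\mathfrak R_n/\Phi_n\le C^k$, which is the claim. ∎

### 5.3 Proof of Theorem 3

The following comparison is due to Jia et al. (2023). We include a short proof.

**Lemma 1.** If $f$ and $g$ are convolutions of $\phi$ with laws on $[-M,M]$, then $\int(f-g)^2/g\,dy\le C_M\int(\sqrt f-\sqrt g)^2dy$.

*Proof of Lemma 1.* The functions $\log(f/\phi)$ and $\log(g/\phi)$ are $M$-Lipschitz, with values at zero in $[-M^2/2,0]$. Let $r=f/g$. Where $r\le4$, we have $(r-1)^2\le9(\sqrt r-1)^2$.

Let $y_0$ be the smallest $y\ge0$ with $r(y)\ge4$, if there is one. Then $r(y_0)\le C_M$, so
$$\int_{y_0}^\infty r^2g\,dy\le C_M\,g(y_0)\int_0^\infty e^{5Mz-y_0z-z^2/2}\,dz\le\frac{C_M\,g(y_0)}{1+y_0}.$$
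On $[y_0,y_0+c_M/(1+y_0)]$ we have $r\ge2$ and $g\ge g(y_0)/2$. So the Hellinger integral is at least $c_M\,g(y_0)/(1+y_0)$. The negative half-line is symmetric. ∎

*Proof of Theorem 3.* Write $f^*=f^{G^*}$ and $m^*=m^{G^*}$, and define
$$\ell(G)=\int\|m^G-m^*\|^2f^*,\qquad \chi^2(G)=\int(f^G-f^*)^2/f^*.$$
Given $G\in\mathcal G$, let $t=\frac12(1+n\chi^2(G))^{-1/2}$ and $G_t=(1-t)G^*+tG$. Then $f^{G_t}\ge f^*/2$ and $\chi^2(G_t)\le1/(4n)$. The laws of $n-1$ observations under $G_t$ and $G^*$ are therefore within $1/2$ in total variation. Le Cam's two-point argument, applied to each subject, gives $\mathfrak L_n(G^*)\ge\ell(G_t)/16$.

Now $m^{G_t}-m^*=t\,(f^G/f^{G_t})(m^G-m^*)$. On the set $\{f^G\ge f^*/2\}$ we have $f^G/f^{G_t}\ge1/2$, and the complement has $f^*$-mass at most $4\chi^2(G)$. Hence
$$\ell(G)\le4t^{-2}\ell(G_t)+16R^2\chi^2(G)\le256\,(1+n\chi^2(G))\,\mathfrak L_n(G^*)+16R^2\chi^2(G).$$
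Lemma 1, applied for each $u$, and (1) now give
$$\mathbb E\,\ell(\hat G)\le C(\log n)^{p+1}\{\mathfrak L_n(G^*)+n^{-1}\}. \tag{15}$$

It remains to pass to the observed subjects. Let $T=R\sqrt p+\sqrt{2\log n}$, so that $\mathbb P(|y_i|>T)\le2/n$. Put
$$\varphi_G=\|m^G-m^*\|^2\,1\{|y|\le T\}\in[0,4R^2].$$
Suppose that the mixed moments of $G$ and $G'$ of order at most $\lceil\log n\rceil$ agree to within $n^{-3}$. By (3) and $|h_l|\le2e^{y^2/4}$, on $|y|\le T$ we have
$$|f^{G-G'}|+\|j^{G-G'}\|\le Cn^{-2}\phi.$$
Also $f^G\ge e^{-CT}\phi$ there, so $\sup|\varphi_G-\varphi_{G'}|\le C/n$. Placing the moments on a grid gives a uniform $(C/n)$-net $\mathcal N\subset\{\varphi_G\}$ with $\log|\mathcal N|\le C(\log n)^{p+1}$.

Let $P_n$ and $P$ be the empirical and true laws of $(u,y)$. Since $e^z\le1+2z$ on $[0,1]$, each $\varphi\in\mathcal N$ satisfies $\mathbb E\exp\{n(P_n\varphi-2P\varphi)/(4R^2)\}\le1$. Thus $\mathbb E\max_{\mathcal N}(P_n\varphi-2P\varphi)\le4R^2n^{-1}\log|\mathcal N|$, and
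$$\operatorname{Reg}(\hat\beta_{\rm EB},G^*)\le2\,\mathbb E\,\ell(\hat G)+C(\log n)^{p+1}/n.$$
With (15) and $\mathfrak R_n\ge c/n$, this proves the theorem. ∎

### 5.4 Proof of Theorem 4

*Part 1.* If no nonzero polynomial vanishes on the support, every $B_l$ is positive definite. Then $\Phi_n\to0$ by (4) and dominated convergence, and Theorem 2 applies.

Otherwise, take a nonzero vanishing polynomial $Q$ of minimal degree $l\ge1$. Its gradient does not vanish on the whole support, by minimality. So $A_l[Q]>0=B_l[Q]$, and (4) and (5) give a positive lower bound that does not depend on $n$.

*Part 2.* Here constants may depend on $\mu$. A Markov inequality, with $a\ge0$, gives $A_l\preceq Cl^{2a+2}B_l$. Hence $\tau_l(\lambda)\le Cl^{2a+2+d}/n$ for all $\lambda$. Apply (6) with $k=\lceil\log n\rceil$.

Conversely, suppose $\mathfrak R_n\le C(\log n)^b/n$. By part 1,
$$M_l=\sup_{0\ne Q\in\mathcal P_l}\|\nabla Q\|_\mu/\|Q\|_\mu$$
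is finite. Consider any $l$ with $M_l\ge2$. For $Q\in\mathcal P_l$, all derivatives satisfy $\|\partial^\alpha Q\|_\mu\le M_l^l\|Q\|_\mu$. Taking norms in Taylor's identity $\partial^\alpha Q(0)=\sum_\gamma\partial^{\alpha+\gamma}Q(u)(-u)^\gamma/\gamma!$ gives $|Q|\le e^{2d}M_l^l\|Q\|_\mu$.

Use (5) with $\epsilon=1/2$, $k=l$ and $n=\lceil C^l\,l!\,e^{4d}M_l^{2l}\rceil$. By (4), $\mathfrak R_n\ge M_l^2/(4nl)$. Therefore $M_l^2\le Cl\{l\log(lM_l)\}^b$, which forces $M_l$ to grow at most polynomially. ∎

### 5.5 Proof of Theorem 5

Let $P_j$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$. In the corresponding $L^2$ norm,
$$\|P_j'\|^2=j(j+1)(2j+1)/2,\qquad \|uP_j'\|^2=\|P_j'\|^2-j(j+1).$$
The polynomial $r_j=uP_j'-jP_j$ has degree below $j$, so $\|r_j\|^2=j^3+O(j^2)$.

For $P_\alpha=\prod_iP_{\alpha_i}(u_i)$ with $|\alpha|\le l$, the first coordinate of $D_lP_\alpha$ is
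$$(l-|\alpha|)P_\alpha-\sum_ir_{\alpha_i}(u_i)\prod_{i'\ne i}P_{\alpha_{i'}}(u_{i'}).$$
These terms are orthogonal, so $A_l[P_\alpha]=2\sum_i\alpha_i^3+O(l^2)$. Since $\sum_{|\alpha|\le l}\alpha_1^3\sim6\,l^{d+3}/(d+3)!$,
$$S_k:=\sum_{l\le k}\frac{\operatorname{tr}(A_lB_l^{-1})}{l}\sim\frac{12\,d\,k^{d+3}}{(d+3)\,(d+3)!}.$$
The coefficients of $P_\alpha$ are at most $C^l$, so $B_l\succeq C^{-l}I$.

Fix $\eta\in(0,1)$. For $k\sim(1-\eta)\log n/\log\log n$, we have $C^kk!=o(n)$ for every $C$. Thus $\Phi_n(k,C^k)\ge(1-o(1))S_k/n$.

For $k\sim(1+\eta)\log n/\log\log n$, we have $\Phi_n(k,C^{-k})\le S_k/n$, and the other three terms of (6) are $o(S_k/n)$. Letting $\epsilon,\eta\to0$ completes the proof. ∎

### 5.6 Proof of Theorem 6

We use the elementary estimate
$$\sum_lC^l\min(\delta,1/l!)=\delta^{1-o(1)}\qquad\text{as }\delta\to0, \tag{16}$$
obtained by splitting the sum at the first $l$ with $l!\ge1/\delta$.

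*Part 1.* For $l<N$, the grid contains $\lfloor N/(l+1)\rfloor$ disjoint arithmetic progressions of $l+1$ points, each with step at least $1/(l+1)$. On each progression, Lagrange interpolation gives $|Q|^2\le C^l\sum Q(z)^2$ for $Q\in\mathcal P_l$. Summing over the progressions gives $B_l\succeq C^{-l}I$. With $\delta=\max(1/n,1/N!)$, it follows that $\tau_l(1)\le C^l\min(\delta,1/l!)$ for all $l$. By (16), $\Phi_n\le\delta^{1-o(1)}$.

Conversely, let $Q$ be the monic polynomial of degree $N$ that vanishes on the grid. Then $|Q|\le2^N$, and at the $j$th grid point $z_j$,
$$|Q'(z_j)|=\Big(\frac2{N-1}\Big)^{N-1}(j-1)!\,(N-j)!\ge e^{-N}.$$
By (4), $\Phi_n\ge\max\{C^{-N}/N!,\ 1/(n+1)\}=\delta^{1+o(1)}$. Apply Theorem 2.

*Part 2.* Here constants may depend on $N$. Let $Q$ be monic of degree $N$, with all its roots in $[-1,1]$, and vanishing on the support. Put $b_r=\|Q^{(r)}\|_\mu^2$. Apply (5) with $k=N$ and (4) to $Q^{(r)}\in\mathcal P_N$, to get $b_{r+1}\le C\mathfrak R_n(1+nb_r)$. As $n\mathfrak R_n\ge c$,
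$$1+nb_{r+1}\le Cn\mathfrak R_n\,(1+nb_r).$$
Since $b_0=0$ and $b_N\ge1$, iteration gives $n\le(Cn\mathfrak R_n)^N$. This is the lower bound.

For the stated design, let $\zeta=n^{-1/(2N)}$. Given $Q\in\mathcal P_l$, let $T$ be its Taylor polynomial of degree $N-1$ at zero. Then
$$\|Q-T\|_\mu\le C^l\zeta^N|Q|,\qquad \|Q'-T'\|_\mu\le C^l\zeta^{N-1}|Q|.$$
Scaling and the equivalence of norms on $\mathcal P_{N-1}$ give $\|T'\|_\mu\le C\|T\|_\mu/\zeta$. Hence
$$A_l\preceq C^l\zeta^{-2}(B_l+\zeta^{2N}I)=C^ln^{-1+1/N}(nB_l+I).$$
So $\tau_l(1)\le C^l\min(n^{-1+1/N},1/l!)$. Apply (16) and Theorem 2. ∎

### 5.7 Polynomial Weight Result: Theorem 7 and its proof

**Theorem 7.** Let $L=\lceil k^{0.52}\rceil$ and $s=\lceil k^{0.8}\rceil$, with $k$ sufficiently large. For each $G\in\mathcal G$ there is a polynomial $W(u,y)$, depending measurably on $G$, of total degree at most $s$ and absolute coefficient sum at most $C^s$, such that on $[-1,1]^d\times[-L,L]$,
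$$W=(1+o(1))\sqrt{\phi/f^G},\qquad |W_y|+|W_{yy}|\le CW,\qquad \|\nabla_uW\|\le CLW.$$
The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $G$, $u$ and $y$.

The proof is a Jackson-type convolution, with a kernel concentrated enough to control relative error.

*Proof of Theorem 7.* Let
$$w=\sqrt{\phi/f^G}=\Big(\int e^{yx^\top\beta-(x^\top\beta)^2/2}\,dG(\beta)\Big)^{-1/2}.$$
On $[-2,2]^d\times[-2L,2L]$, differentiation gives $|w_y|+|w_{yy}|\le Cw$ and $\|\nabla_uw\|\le CLw$. Also $w\le e^{CL}$ there. The periodic function $\omega(\theta)=w(2\cos\theta_1,\dots,2\cos\theta_d,2L\cos\theta_0)$ therefore satisfies
$$\|\nabla\omega\|\le CL\omega,\qquad |\partial_{\theta_0}^2\omega|\le CL^2\omega. \tag{17}$$

Let $M=\lceil k^{0.27}\rceil$, and take the normalized Fejér kernel
$$\kappa(t)=\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^2,\qquad 1-M^2t^2\le\kappa(t)\le\frac1{1+cM^2t^2}\quad\text{for }|t|\le\pi.$$
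Put $K=\kappa^L/\int_{-\pi}^\pi\kappa^L\,dt$. The lower bound on $\kappa$ gives $K\le CM\sqrt L\,\kappa^L$. We claim that, for every fixed $a>0$,
$$\int_{-\pi}^\pi K(t)\,e^{aL|t|}\,dt\to1. \tag{18}$$
Let $t_0=k^{-0.525}$. On $|t|\le t_0$, the factor $e^{aL|t|}$ tends to one uniformly. On $t_0\le|t|\le\pi$, for large $k$ we have $e^{2a|t|}\le1+C_a|t|\le1+cM^2t^2$, because $M^2t_0\to\infty$. The integrand there is at most
$$CM\sqrt L\,(1+cM^2t_0^2)^{-L/2}\le Ck\,e^{-ck^{0.01}}.$$
This proves (18).

Let $\Omega$ be the convolution of $\omega$ with $K$ in each of the $p$ variables. By (17), $\log\omega$ is $CL$-Lipschitz. So (18) shows that $\Omega=(1+o(1))\omega$ uniformly. Since $K\ge0$, the function $\Omega$ also satisfies (17).

In each variable, $\Omega$ is an even trigonometric polynomial of degree below $ML$. It is therefore a polynomial $W(u,y)$ of total degree at most $pML\le s$. On $[-1,1]^d\times[-L,L]$, every $|\sin\theta_i|$ is at least $\sqrt3/2$, so the chain rule turns (17) for $\Omega$ into the stated derivative bounds. Finally, $|W|\le e^{CL}$ on $[-1,1]^p$. Expanding $W$ in products of Chebyshev polynomials bounds its absolute coefficient sum by $C^s$. ∎
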